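# Location of Bank Accounts: Improving the Greedy Bound When the Number of Sites Is Polynomial in K

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuejols, Fisher and Nemhauser showed that, when at most $K$ of $n$ sites are to be chosen in the uncapacitated location problem, the greedy heuristic and the Lagrangian dual have relative error at most $[(K-1)/K]^K=1/e-\Theta(1/K)$. We improve the second term by a power of $K$ whenever $n$ is bounded by a polynomial in $K$. For every fixed $C$ there is a $\beta>0$ such that, if $K$ is sufficiently large and $K\le n\le K^C$, a randomized polynomial-time heuristic has expected relative error at most $1/e-K^{\beta-1}$. The heuristic also computes, deterministically, an upper bound with the same guarantee. The number of clients, the values and the fixed costs are arbitrary. For $C=2,3,4$, any $\beta$ below $1/3$, $1/8$, $1/19$, respectively, is allowed. For $C\ge2$, no analysis that compares a solution with the Lagrangian dual can give such a bound.

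---

A firm that can keep only a limited number of disbursement accounts must decide where to open them. Let $I$ be a set of $m$ clients and $J$ a set of $n$ sites. Serving client $i$ from site $j$ is worth $c_{ij}$, and opening site $j$ costs $d_j$. Given $K\le n$, problem (P) is

$$z=\max\Big\{\sum_{i\in I}\max_{j\in S}c_{ij}-\sum_{j\in S}d_j:\ S\subseteq J,\ 1\le |S|\le K\Big\}.$$

Cornuejols, Fisher and Nemhauser [7] bounded the relative errors of the greedy heuristic and the Lagrangian dual by $[(K-1)/K]^K$, which is about $1/e-1/(2eK)$. Nemhauser, Wolsey and Fisher [14] extended the greedy bound to monotone submodular functions. Feige [8] proved that the constant $1/e$ cannot be lowered in polynomial time unless P = NP. Cohen-Addad et al. [6] and Manurangsi [12] strengthened this under the Gap Exponential Time Hypothesis. What can still be improved is the amount by which the error falls short of $1/e$. We call this amount the *margin*.

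Two general ways of enlarging the margin are known. Nemhauser and Wolsey [13] enumerate $k$ sites before applying the greedy heuristic. The resulting margin is of order $(k+1)/K$, hence still $O(1/K)$ in polynomial time. Filmus, Schwartz and Smal [10] obtain a margin of order $K/n$ from the linear programming relaxation, with a further gain from semidefinite programming when $K=n/2$. Once $n\ge K^2$, this margin is also $O(1/K)$.

Other improvements require special structure. Ageev and Sviridenko treat problems without the cardinality constraint [1] and coverage problems in which each client is covered by few sites [2]. Bhore, Chan and Manurangsi [4] treat geometric coverage. Hajiaghayi, Mahdian and Mirrokni [11] study the analogous lower-order term for the metric minimization problem.

We obtain a margin of $K^{\beta-1}$, with $\beta>0$, for large $K$ throughout every range $n\le K^C$. Some cases follow, with $\epsilon>0$ arbitrary.

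| Number of sites | Margin from [7], [10], [13] | Margin proved here |
|---|---|---|
| $K^2$ | $\Theta(1/K)$ | $K^{-2/3-\epsilon}$ |
| $K^3$ | $\Theta(1/K)$ | $K^{-7/8-\epsilon}$ |
| $K^4$ | $\Theta(1/K)$ | $K^{-18/19-\epsilon}$ |
| $K^C$, fixed $C\ge 2$ | $\Theta(1/K)$ | $K^{-1+\Omega(2^{-C})}$ |

The method rests on an alternative. Given a fractional solution, a semidefinite program looks for correlations that improve on independent rounding. If it finds too little, its dual solution identifies a much shorter list of sites that still contains many optimal ones. The list cannot shrink indefinitely, so eventually the rounding succeeds. The use of scaled and truncated Gaussian variables follows Charikar and Wirth [5]. Shrinking a candidate set by guessing members of the solution is an idea from the densest subgraph algorithms of Feige and Seltser [9] and Bhaskara et al. [3].

There are five sections. In §1 we recall the error criterion and put (P) in coverage form. §2 develops the semidefinite program, and §3 states the heuristic. The main result is proved in §4. In §5 we compare it with the worst-case examples of [7].

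## 1. The Error Criterion and a Coverage Form

As in [7], let $D=\max_j d_j$ and $z_R=\sum_i\min_j c_{ij}-KD$, and assume $z>z_R$. The relative errors of a feasible value $\underline z$ and of an upper bound $\bar z$ are

$$G=\frac{z-\underline z}{z-z_R},\qquad H=\frac{\bar z-z}{\bar z-z_R}.$$

We use the standard description of (P) by weighted *items*. Item $r$ has a weight $w_r\ge0$ and is covered by the sites in a nonempty set $J_r$.

- If $c<c'$ are consecutive distinct values in row $i$, create an item of weight $c'-c$ covered by $\{j:c_{ij}\ge c'\}$.
- Give each site $j$ an item of weight $D-d_j$ that only $j$ covers.
- If $D\ge0$, add $K-1$ dummy sites, each covering only its own item of weight $D$.

From now on $J$ includes the dummy sites and $\nu=|J|$, so that $K\le\nu\le2n$. Let $f(S)$ be the total weight covered by $S$.

If $|S|=K$, the real sites in $S$ form a feasible solution of value $z_R+f(S)$. When $D\ge0$, every feasible solution arises in this way. When $D<0$, every optimal solution uses $K$ sites. Hence

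$$V:=z-z_R=\max_{|S|=K}f(S).$$

A set of fewer than $K$ sites can be padded without decreasing $f$. By [7], the greedy heuristic determines $V$ within a factor $\rho=1-1/e$, so we can scale the data to have $1/2\le V\le1$. Then

$$\sum_r w_r\le\sum_{j\in J}f(\{j\})\le\nu. \tag{1}$$

Throughout the paper we fix a real $C\ge1$, an integer $k\ge0$ and a real $\beta$ with

$$0<\beta<\min\Big\{2^{-k},\ \frac{k+2-C}{3\cdot2^k-k-2}\Big\}. \tag{2}$$

Such a $\beta$ exists whenever $k>C-2$. We assume $n\le K^C$, and that $K$ exceeds a constant depending only on $C,k,\beta$. Asymptotic notation refers to $K\to\infty$ with these parameters fixed. Choose $\eta>0$ so that $\beta+6\eta$ also satisfies (2), and put

$$\Delta=K^\beta,\qquad \delta=\Delta/K,\qquad q=K^\eta,\qquad L=20\log_2\nu .$$

Thus $\delta=o(1)$ is the margin we seek. Since $L=O(\log K)$, a factor $q$ absorbs constants and fixed powers of $L$.

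## 2. A Semidefinite Program and Its Rounding

Let $\mathcal Y=\{y\in\mathbb R^J:y\ge0,\ \sum_jy_j=K\}$, and write $y(S)=\sum_{j\in S}y_j$. For $y\in\mathcal Y$ define

$$Y_r=y(J_r),\quad p_r=Y_r/K,\quad h_r=w_r(1-p_r)^{K-2},\quad \Phi(y)=\sum_r w_r(1-e^{-Y_r}).$$

The function $\Phi$ is concave. Drawing $K$ sites independently from $\mu=y/K$ covers expected weight at least $\Phi(y)$. We will do better by correlating the draws.

A *kernel* is a real function $t(a,b)$ on pairs of sites in the support of $\mu$. Expectations $E_a,E_b$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\mu$. The eigenvalues of a symmetric kernel are those of the operator $\psi\mapsto E_b\,t(\cdot,b)\psi(b)$ on $L^2(\mu)$.

Let $\chi_r$ be the indicator of $J_r$, and put

$$\xi_r=\chi_r-p_r,\qquad X_r(t)=K^2E_{a,b}\,t(a,b)\xi_r(a)\xi_r(b),\qquad \phi(x)=x-|x|/100 .$$

The program is

$$g(y)=\max_t\sum_r h_r\,\phi(X_r(t)) \tag{3}$$

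over symmetric kernels that satisfy, for all $a,b$,

$$\lambda_{\max}(t)\le 1/K,\qquad \|t(a,\cdot)\|_2\le K^{-1/2},\qquad |t(a,b)|\le1. \tag{4}$$

Since $t=0$ is feasible, $g(y)\ge0$. Define

$$F(y)=\Phi(y)+\frac{g(y)}{300L^2}-\frac1K .$$

We need the following consequence of the matrix Chernoff bound [15, Theorem 1.1]. If $Z_1,Z_2,\dots$ are finitely many independent random positive semidefinite matrices of order $d$, each of norm at most $\gamma$, then

$$\Pr\Big\{\Big\|\sum Z_i\Big\|\ge u\Big\}\le d\,2^{-u/\gamma}\qquad\text{for } u\ge6\Big\|\sum EZ_i\Big\|. \tag{5}$$

**LEMMA 1.** *Given $y\in\mathcal Y$, a randomized polynomial-time procedure selects a set $S$ of at most $K$ sites with $Ef(S)\ge F(y)$.*

**PROOF.** Let $t$ solve (3), with orthonormal expansion $t(a,b)=\sum_l\lambda_l\psi_l(a)\psi_l(b)$. Obtain $T$ by deleting the terms with $\lambda_l<-1/K$. At $(a,b)$, the deleted part has absolute value at most

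$$K\sum_l\lambda_l^2|\psi_l(a)\psi_l(b)|\le K\|t(a,\cdot)\|_2\|t(b,\cdot)\|_2\le1.$$

Thus $|T(a,b)|\le2$, $\|T(a,\cdot)\|_2\le K^{-1/2}$, and $T$ has operator norm at most $1/K$. The deleted part is negative semidefinite and $\phi$ is increasing. Writing $X_r=X_r(T)$, we therefore have

$$\sum_rh_r\phi(X_r)\ge g(y),\qquad |X_r|\le K\|\xi_r\|_2^2\le Y_r. \tag{6}$$

*The procedure.* Divide $K$ slots into two groups, of sizes $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. For each slot $i$ draw two candidates $a_i^+,a_i^-$, all independently from $\mu$. For $i$ in the first group and $j$ in the second, let

$$M_{ij}=\tfrac14\sum_{s,s'\in\{+,-\}}ss'\,T(a_i^s,a_j^{s'}).$$

Put $\sigma=1/(16L^2)$. If $\|M\|\le2L$, draw a centered Gaussian vector $x\in\mathbb R^K$ with covariance

$$\sigma\begin{pmatrix}2L\,\mathrm{Id}&-M\\-M^{\mathsf T}&2L\,\mathrm{Id}\end{pmatrix}.$$

Set $\tilde x=x$ if $\|M\|\le2L$ and $\max_i|x_i|\le1/2$. Otherwise set $\tilde x=0$. Finally, each slot $i$ independently selects $a_i^+$ with probability $(1+\tilde x_i)/2$, and $a_i^-$ otherwise.

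*The norm of $M$.* The matrix $M$ is a signed average of four matrices of the form $(T(a_i,b_j))$, where the $a_i$ and $b_j$ are independent with law $\mu$. Consider one of them. By (5), each of the following statements fails with probability at most $\nu2^{-L}=\nu^{-19}$:

$$\sum_jT(a,b_j)^2\le4L\ \text{ for every }a,\qquad \Big\|\sum_jT(\cdot,b_j)\otimes T(\cdot,b_j)\Big\|\le L/K.$$

In the first, the terms are at most 4 and the sum has mean at most 1. In the second, the terms have norm at most $1/K$, and so does the mean $K_2T^2$ of the sum.

Fix $b_j$'s for which both statements hold, and let $Z_i$ be the outer product of row $i$ with itself. Then $\|Z_i\|\le4L$. The matrix $EZ_i$ is the Gram matrix of the functions $T(\cdot,b_j)$, so its norm is at most $L/K$. Applying (5) with $u=4L^2$ shows that $(T(a_i,b_j))$ has norm at most $2L$, except with probability $\nu^{-19}$. Altogether,

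$$\Pr\{\|M\|>2L\}\le12\nu^{-19}. \tag{7}$$

*One item.* Fix an item and omit its subscript. With $\sigma'=\sigma K_1K_2/(4K^2)$, we claim that

$$\Pr\{\text{the item is uncovered}\}\le(1-p)^K-\sigma'(1-p)^{K-2}\phi(X)+\nu^{-11}. \tag{8}$$

Let $u_i=(\chi(a_i^+)+\chi(a_i^-))/2$ and $v_i=(\chi(a_i^+)-\chi(a_i^-))/2$. Given the candidates and $\tilde x$, the item is uncovered with probability

$$\Pi(\tilde x)=\prod_i(1-u_i-\tilde x_iv_i).$$

Suppose first that $Y>L$. Since $|v_i|\le u_i$ and $|\tilde x_i|\le1/2$, we have $E\Pi(\tilde x)\le(1-p/2)^K\le\nu^{-14}$. By (6), the middle term on the right of (8) has absolute value at most $Ke^{2-L}\le\nu^{-14}$. So (8) holds.

Now suppose that $Y\le L$. Let $\tau$ be the number of slots with $v_i\ne0$. In these slots $u_i=|v_i|=1/2$. For any choice of candidates define

$$W=\sum_{\mathcal M}\ \prod_{(i,j)\in\mathcal M}(-\sigma M_{ij}v_iv_j)\prod_{l\text{ unmatched}}(1-u_l),$$

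where $\mathcal M$ ranges over all partial matchings between the two groups. When $\|M\|\le2L$, Wick's formula for Gaussian moments gives $E_x\Pi(x)=W$.

Call the choice of candidates *good* if $\|M\|\le2L$ and $\tau\le12L$, and consider a good choice. Each $x_i$ has variance $1/(8L)$, so $\Pr\{\tilde x\ne x\}\le2Ke^{-L}\le\nu^{-26}$. Also $\Pi(x)^2\le\prod_{v_i\ne0}e^{|x_i|-1}$. Hölder's inequality then gives

$$E_x\Pi(x)^2\le2\exp\big(\tau^2/(16L)-\tau\big)\le2.$$

By Cauchy–Schwarz, $E_x\Pi(\tilde x)\le W+\nu^{-12}$.

To handle the other choices, note that always

$$|W|\le2^{-\tau}(1+2\sigma\tau)^\tau\le\max\{1,(2\sigma\tau)^\tau\},$$

and that $\Pr\{\tau=l\}\le\binom Kl(2p)^l\le(2eL/l)^l$. Hence $|W|\le1$ when $\tau\le12L$, and each value $l>12L$ contributes at most $2\cdot2^{-l}$ to $E(1+|W|)$. With (7), the choices that are not good contribute at most $\nu^{-18}$ to $E(1+|W|)$. Consequently

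$$E\Pi(\tilde x)\le EW+\nu^{-11}.$$

It remains to evaluate $EW$. From $E(v_i\mid a_i^s)=s\,\xi(a_i^s)/2$ we obtain $E(M_{ij}v_iv_j)=X/(4K^2)$. Distinct slots are independent, so

$$EW=\sum_{l\ge0}\binom{K_1}{l}\binom{K_2}{l}\,l!\,\Big(\frac{-\sigma X}{4K^2}\Big)^l(1-p)^{K-2l}.$$

Put $\zeta=\sigma'X/(1-p)^2$. By (6) and $Y\le L$, we have $|\zeta|\le1/100$. The terms $l=0,1$ sum to $(1-p)^K(1-\zeta)$, and term $l$ has absolute value at most $(1-p)^K|\zeta|^l/l!$. Thus

$$EW\le(1-p)^K(1-\zeta+\zeta^2)\le(1-p)^K(1-\phi(\zeta)),$$

which proves (8).

Multiply (8) by $w_r$ and sum over the items. The lemma follows from (1), (6) and $\sigma'\ge1/(300L^2)$. Q.E.D.

The dual of (3) describes what happens when $g(y)$ is small.

**LEMMA 2.** *There are weights $h'_r\in[0.99h_r,1.01h_r]$, a positive semidefinite kernel $A$, and a kernel $R=R_1+R_2$ such that*

$$\Gamma(a,b):=K^2\sum_rh'_r\xi_r(a)\xi_r(b)=A(a,b)+R(a,b)+R(b,a), \tag{9}$$

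$$E_a\big[A(a,a)+2\sqrt K\,\|R_1(a,\cdot)\|_2+2K\|R_2(a,\cdot)\|_1\big]=Kg(y). \tag{10}$$

**PROOF.** The objective of (3) is the minimum of $E_{a,b}\,t(a,b)\Gamma(a,b)$ over the allowed weights $h'$. By the minimax theorem, there is one choice of $h'$ for which the maximum of this linear function over (4) equals $g(y)$.

The three conditions in (4) define closed convex sets of symmetric kernels, each with 0 in its interior. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained. The three support functions are as follows.

- The first is $E_aA(a,a)/K$ at a positive semidefinite $A$, and is infinite elsewhere.
- The second is the minimum of $2K^{-1/2}E_a\|R_1(a,\cdot)\|_2$ over representations of its argument as $R_1+R_1^{\mathsf T}$.
- The third is the $L^1$ norm of its argument, which we write as $2R_2$ with $R_2$ symmetric.

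This gives (9) and (10). Q.E.D.

Define

$$\omega(a,b)=K^2\sum_rh'_r\chi_r(a)\chi_r(b),\qquad \ell(a)=K\sum_rh'_rY_r\chi_r(a),\qquad \bar\ell=E_a\ell(a)=\sum_rh'_rY_r^2 .$$

These quantities are nonnegative, and

$$\Gamma(a,b)=\omega(a,b)-\ell(a)-\ell(b)+\bar\ell. \tag{11}$$

The *score* of site $a$ is

$$s(a)=A(a,a)+\ell(a)+\sqrt K\,\|R_1(a,\cdot)\|_2+K\|R_2(a,\cdot)\|_1 .$$

By (10), $E_as(a)\le Kg(y)+\bar\ell$. Markov's inequality, applied to $R_1^2$ and to $|R_2|$, gives for every $\lambda>0$

$$y(\{b:|R(a,b)|\ge\lambda\})\le\frac{4s(a)^2}{\lambda^2}+\frac{2s(a)}\lambda. \tag{12}$$

## 3. The List Heuristic

The heuristic builds a tree. A node is a pair $(B,\alpha)$, where $B\subseteq J$ is a nonempty list. It represents the guess that $B$ contains at least $\alpha K$ sites of an optimal solution.

*Step 1.* Create the root $(J,1/100)$. Apply Steps 2–4 to every node that is created.

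*Step 2.* At node $(B,\alpha)$, let $N=|B|$ and

$$\Psi(y)=\Phi(y)+\frac\delta N\sum_{j\in B}\ln(y_j+1/\nu).$$

Find $y\in\mathcal Y$ such that

$$\nabla\Psi(y)\cdot(y'-y)\le\delta\qquad\text{for all }y'\in\mathcal Y. \tag{13}$$

Compute $F(y)$, the decomposition of Lemma 2, and the scores. Put

$$\kappa=\frac{\alpha K}{qN},\qquad \Lambda=\frac{\Delta q^3}{\alpha},\qquad B^*=\{j\in B:y_j\ge\kappa\}.$$

*Step 3 (filtering).* Form the pair $(\{j\in B^*:s(j)>\Lambda\},\ \alpha/4)$. Make it a child if its list is nonempty and has at most $N/q$ members.

*Step 4 (branching).* If fewer than $k$ branching steps lie on the path from the root to this node, form the pairs below. Make each one with a nonempty list a child.

(a) $(\{j\in B^*:R(a,j)\le-\lambda\},\ \alpha/(q\lambda))$, for each site $a$ with $s(a)\le\Lambda$ and each $\lambda\le\Lambda$ of the form $2^l/100$, $l=0,1,\dots$.

(b) $(B^*\cap J_r,\ \alpha/\Lambda)$, for each item $r$ with $Y_r\le L$.

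*Step 5.* Let $F^*$ be the largest value of $F(y)$ in the tree. Round the corresponding $y$ by Lemma 1, and let $z_A$ be the value of the resulting solution of (P). Report this solution and the number $\bar z=z_R+F^*/(\rho+\delta)$.

The work at each node is polynomial. The function $\Psi$ is concave, with second derivatives bounded by a polynomial in $\nu$. Maximizing it to inverse polynomial accuracy therefore gives (13). Program (3) and its dual are convex programs of polynomial size.

We write as if these two programs were solved exactly, but feasible solutions with duality gap at most $\delta$ suffice. One then defines $g(y)\ge0$ as the primal value found. Lemma 1 is unchanged, and the right side of (10) grows by at most $\Delta$, which affects no estimate below. The term $1/K$ in $F$ leaves room for finite precision in the rounding.

## 4. Analysis of the List Heuristic

An informal look at a simple case explains the argument. Suppose that the optimal sites cover disjoint sets of items of equal weight, and that rounding gains less than $\delta$. Then $\omega=0$ on pairs of distinct optimal sites, and (11) makes $\Gamma$ negative on those pairs. A positive semidefinite kernel with a small diagonal cannot be uniformly negative on a large set. Hence $R$ must be negative on many optimal pairs. By (12), however, each row of $R$ is appreciably negative on only a small part of the mass of $y$. The row of a suitable optimal site thus gives a short list containing many other optimal sites.

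In the general case, the logarithmic term in $\Psi$ converts small mass into small cardinality. Step 3 deals with optimal sites that have large scores, and Step 4(b) deals with overlaps among optimal sites.

We now give the proof. Fix a set $O$ with $|O|=K$ and $f(O)=V$, and let $o_r=|O\cap J_r|$. An item is *private* to $b\in O$ if $O\cap J_r=\{b\}$. Let $P_0$ consist of the sites of $O$ whose private items weigh at least $0.9V/K$ in total. Call a pair $(B,\alpha)$ *valid* if $|B\cap P_0|\ge\alpha K$. Say that a node *fails* if $F(y)<(\rho+\delta)V$.

**LEMMA 3.** *At a node that fails:*

(i) $\sum_{b\in O\cap B}(y_b+1/\nu)^{-1}\le4N$.

(ii) $\sum_{r:\,o_r\ge1}h'_r(o_r-1)\le32\delta$.

(iii) $\bar\ell\le V/2$ *and* $E_as(a)\le\Delta q$.

(iv) *All but $O(\Delta)$ of the sites $b\in P_0$ with $y_b>0$ satisfy $\ell(b)\ge0.3V$ and $\Gamma(b,b)\ge K/8$.*

(v) $|P_0|\ge K/100$.

**PROOF.** Since $\sum_{j\in B}y_j/(y_j+1/\nu)\le N$, condition (13) implies

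$$\nabla\Phi(y)\cdot(y'-y)+\frac\delta N\sum_{j\in B}\frac{y'_j}{y_j+1/\nu}\le2\delta\qquad(y'\in\mathcal Y). \tag{14}$$

Take $y'=\mathbf 1_O$ and add $\Phi(y)$ to both sides. On the left, $w_r$ has coefficient $1-e^{-Y_r}+e^{-Y_r}(o_r-Y_r)$. This is nonnegative when $o_r=0$. When $o_r\ge1$, it equals $\rho+\theta_r$, where

$$\theta_r=(1/e-Y_re^{-Y_r})+(o_r-1)e^{-Y_r}$$

is a sum of two nonnegative terms. Failure gives $\Phi(y)+g(y)/(300L^2)\le\rho V+2\delta$. Therefore

$$\sum_{o_r\ge1}w_r\theta_r+\frac\delta N\sum_{b\in O\cap B}\frac1{y_b+1/\nu}+\frac{g(y)}{300L^2}\le4\delta. \tag{15}$$

This proves (i). It also proves (ii), because $h'_r\le1.01\,w_re^{2-Y_r}\le8w_re^{-Y_r}$.

For (iii), the inequality $e^x-1\ge x+x^2/2+x^3/6$ gives $x^2e^{-x}\le0.76(1-e^{-x})$ for $x\ge0$. Apply it with $x=(1-2/K)Y_r$, noting that $h_r\le w_re^{-x}$. We obtain

$$\bar\ell\le(1.01)(0.76)(1-2/K)^{-2}\,\Phi(y)\le V/2.$$

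By (15), $E_as(a)\le1200\Delta L^2+1\le\Delta q$.

For (iv), note that $\theta_r\ge0.001$ whenever $Y_r\notin[0.9,1.1]$. By (15), the items of this kind covered by $O$ weigh $O(\delta)$ in total. Thus all but $O(\delta K)$ sites of $P_0$ have private weight at least $0.85V/K$ on items with $Y_r\in[0.9,1.1]$. For these items and large $K$,

$$Y_r(1-p_r)^{K-2}\ge0.36,\qquad (1-p_r)^K\ge0.33.$$

Hence $\ell(b)\ge(0.99)(0.85)(0.36)V\ge0.3V$ and $\Gamma(b,b)\ge(0.99)(0.85)(0.33)VK\ge K/8$.

For (v), if $o_r\ge2$ then $\theta_r\ge e^{-1}-e^{-2}>0.2$, so such items weigh at most $20\delta$ in total. The items private to sites of $P_0$ therefore weigh at least $0.1V-20\delta$, and

$$\Phi(\mathbf 1_O+\mathbf 1_{P_0})\ge\rho V+(e^{-1}-e^{-2})(0.1V-20\delta)\ge(\rho+0.02)V.$$

Suppose that $|P_0|<K/100$. The point $y'=(1-|P_0|/K)\mathbf 1_O+\mathbf 1_{P_0}$ lies in $\mathcal Y$ and dominates $0.99(\mathbf 1_O+\mathbf 1_{P_0})$. By monotonicity and concavity,

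$$\Phi(y')\ge0.99(\rho+0.02)V\ge(\rho+0.01)V.$$

But (14) and concavity give $\Phi(y')\le\Phi(y)+2\delta\le\rho V+4\delta$. This is a contradiction for large $K$. Q.E.D.

**LEMMA 4.** *Suppose that a valid node $(B,\alpha)$ fails and that $\alpha K\ge\Delta q^5$. Then either Step 3 creates a valid child, or both of the following hold.*

(i) $N/\alpha^2\ge K^2/(\Delta q^5)$.

(ii) *If $\alpha^2K\ge\Delta q^4$, one of the pairs described in Step 4 is valid.*

**PROOF.** By Lemma 3(i), at most $4N(\kappa+1/\nu)\le4\alpha K/q+4$ sites of $O\cap B$ lie outside $B^*$. Discard these from $B\cap P_0$, together with the exceptions in Lemma 3(iv). Only $o(\alpha K)$ sites are discarded, so at least $\alpha K/2$ remain.

By Lemma 3(iii), the sites with score above $\Lambda$ have $y$-mass at most $K\Delta q/\Lambda=\alpha K/q^2$. The list in Step 3 thus has at most $\alpha K/(q^2\kappa)=N/q$ members. If at least $\alpha K/4$ of the remaining sites have score above $\Lambda$, Step 3 creates a valid child.

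Otherwise there is a set $P\subseteq B^*\cap P_0$, with $|P|\ge\alpha K/4$, whose members satisfy

$$s(a)\le\Lambda,\qquad \ell(a)\ge0.3V,\qquad \Gamma(a,a)\ge K/8 .$$

To prove (i), take any $a\in P$. We have $A(a,a)\le\Lambda\le K/q^2$, so (9) gives $R(a,a)\ge K/20$. Apply (12) with $\lambda=K/20$ to obtain

$$\kappa\le y_a\le41\Lambda/K.$$

Substituting the definitions of $\kappa$ and $\Lambda$ gives $N/\alpha^2\ge K^2/(41\Delta q^4)$, which implies (i).

To prove (ii), let $n_r=|P\cap J_r|$. We may assume that $n_r<\alpha K/\Lambda$ whenever $Y_r\le L$, since otherwise a pair in Step 4(b) is valid. By (1), the items with $Y_r>L$ have total $h'$-weight at most $8\nu e^{-L}$.

In the following sums, $(a,b)$ ranges over ordered pairs of distinct members of $P$. Lemma 3(ii) gives

$$\sum\omega(a,b)=K^2\sum_rh'_rn_r(n_r-1)\le K^2\cdot\frac{\alpha K}{\Lambda}\cdot32\delta+1=\frac{32\alpha^2K^2}{q^3}+1=o(|P|^2).$$

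By (11) and Lemma 3(iii),

$$\Gamma(a,b)\le\omega(a,b)-0.1V\le\omega(a,b)-0.05.$$

Because $A$ is positive semidefinite, $\sum A(a,b)\ge-\Lambda|P|$. The hypothesis of (ii) makes $\Lambda=o(|P|)$. Hence the function $U=(A-\Gamma)/2$ satisfies

$$\sum U(a,b)\ge0.02|P|^2. \tag{16}$$

On the other hand, (11) gives $-\Gamma(a,b)\le\ell(a)+\ell(b)$, and $A(a,b)\le(A(a,a)+A(b,b))/2$. So $U(a,b)\le\Lambda$.

Pairs with $U(a,b)<0.01$ contribute at most $0.01|P|^2$ to (16). The other pairs fall into $O(\log K)$ classes $\lambda\le U(a,b)<2\lambda$, where $\lambda=2^l/100\le\Lambda$. For one such $\lambda$, the class contains $\Omega(|P|^2/(\lambda\log K))$ pairs.

By (9), each pair in that class has $R(a,b)\le-\lambda$ or $R(b,a)\le-\lambda$. Some $a\in P$ therefore has $R(a,b)\le-\lambda$ for $\Omega(|P|/(\lambda\log K))$ sites $b\in P$. For large $K$ this number is at least $\alpha K/(q\lambda)$, so the corresponding pair in Step 4(a) is valid. Q.E.D.

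**LEMMA 5.** *The list heuristic runs in polynomial time, $\bar z\ge z$, and*

$$\frac{\bar z-Ez_A}{\bar z-z_R}\le\frac1e-K^{\beta-1}. \tag{17}$$

**PROOF.** Each filtering step divides the size of the list by at least $q$, so a path contains at most $(C+1)/\eta$ filtering steps. Together they decrease $\alpha$ by at most a constant factor.

Define the *stage* of a node as the number of branching steps above it, and put $Q=\Delta q^6=K^{\beta+6\eta}$. A branching step replaces $\alpha$ by at least $\alpha/(q\Lambda)=\alpha^2/(\Delta q^4)$. By induction, every node at stage $j$ has

$$\alpha\ge Q^{1-2^j}/q. \tag{18}$$

Indeed, branching from such a node gives a value of at least $Q^{1-2^{j+1}}$, and the factor $1/q$ covers subsequent filtering. The choice of $\eta$ gives $Q^{2^k}\le K$. It follows from (18) that

$$\alpha K\ge\Delta q^5\ \text{ at all stages},\qquad \alpha^2K\ge\Delta q^4\ \text{ at stages }j<k. \tag{19}$$

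In particular $\Lambda\le K$, so a node has $O(n\log K+mn)$ branching children and at most one filtering child. The tree has $O((n\log K+mn)^k)$ nodes, and the running time is polynomial.

Next we follow the quantity $N/\alpha^2$ down the tree. Filtering multiplies it by at most $16/q\le1$. By (12), a list in Step 4(a) has at most $6\Lambda^2/(\lambda^2\kappa)$ members. A list in Step 4(b) has at most $L/\kappa$ members. In both cases the child's parameters $N',\alpha'$ satisfy

$$\frac{N'}{\alpha'^2}\le\frac{6q^2\Lambda^2}{\kappa\alpha^2}=\frac N{\alpha^2}\cdot\frac{6\Delta^2q^9}{\alpha^3K}\le\frac N{\alpha^2}\cdot\frac{6Q^{3\cdot2^j-1}}K,$$

where $j$ is the stage of the parent and the last step uses (18). At the root, $N/\alpha^2=O(K^C)$. At stage $k$, therefore,

$$N/\alpha^2=O\big(K^{C-k}Q^{3\cdot2^k-k-3}\big)=o(K^2/Q), \tag{20}$$

because $\beta+6\eta$ satisfies (2).

Suppose that every node fails. By Lemma 3(v), the root is valid. Take a valid node of greatest depth. It has no valid child, so by (19) both conclusions (i) and (ii) of Lemma 4 hold there. If its stage is less than $k$, conclusion (ii) provides a valid child, a contradiction. If its stage is $k$, conclusion (i) contradicts (20).

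Thus $F^*\ge(\rho+\delta)V$, which says that $\bar z\ge z$. Finally, Lemma 1 gives

$$Ez_A-z_R\ge F^*=(\rho+\delta)(\bar z-z_R),$$

which is (17). Q.E.D.

Since $z_R\le Ez_A\le z\le\bar z$, Lemma 5 yields our two main results. In both, $C\ge1$, the integer $k\ge0$ and $\beta$ are fixed and satisfy (2), and $K_0$ depends only on them.

**THEOREM 1.** *For every problem* (P) *with $K_0\le K\le n\le K^C$, the list heuristic finds in polynomial time a random feasible solution whose relative error satisfies*

$$EG\le1/e-K^{\beta-1}.$$

**THEOREM 2.** *For every problem* (P) *with $K_0\le K\le n\le K^C$, the number $\bar z$ is computed in deterministic polynomial time, is an upper bound on $z$, and has relative error*

$$H\le1/e-K^{\beta-1}.$$

For an integer $C\ge2$, the choice $k=C-1$ allows every positive $\beta<1/(3\cdot2^{C-1}-C-1)$. This gives the table in the introduction.

## 5. Comparison with the Greedy Heuristic and the Lagrangian Dual

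Restricting $n$ to at most $K^2$ does not improve the order of the margin for either of the original bounds. The examples in Theorem 3 of [7] have $n=2K-1$, and the greedy error on them is exactly $[(K-1)/K]^K$. The examples in Theorem 4 of [7], taken with $K$ positive entries in each row, have $n=K^2$ and dual error

$$H_D=\prod_{i=0}^{K-1}\Big(1-\frac K{K^2-i}\Big)\ge\Big(1-\frac1{K-1}\Big)^K=\frac1e-O(1/K).$$

Thus, for $C\ge2$, both theorems exceed the worst-case margins of the original methods by a factor of order $K^\beta$. The second family also shows that Theorem 1 cannot then be proved by comparing a solution with the Lagrangian dual, or with the strong linear program, which has the same value.

The results are asymptotic. The constant $K_0$ is large, and we make no claim about practical performance or about problems in which $n$ grows faster than every power of $K$. Nor do we claim that the exponents are best possible. Their exponential decay in $C$ comes from the squaring of $\alpha$ at each branching step. We do not know whether $\beta$ can be taken of order $1/C$.

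## References

1. AGEEV, A. A. AND SVIRIDENKO, M. I., "An 0.828-Approximation Algorithm for the Uncapacitated Facility Location Problem," *Discrete Appl. Math.*, Vol. 93 (1999), pp. 149–156.
2. AGEEV, A. A. AND SVIRIDENKO, M. I., "Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee," *J. Comb. Optim.*, Vol. 8 (2004), pp. 307–328.
3. BHASKARA, A., CHARIKAR, M., CHLAMTÁČ, E., FEIGE, U. AND VIJAYARAGHAVAN, A., "Detecting High Log-Densities: An $O(n^{1/4})$ Approximation for Densest $k$-Subgraph," *Proc. STOC* (2010).
4. BHORE, S., CHAN, T. M. AND MANURANGSI, P., "Approximation Algorithms for Geometric Maximum Coverage," arXiv:2607.29160 (2026).
5. CHARIKAR, M. AND WIRTH, A., "Maximizing Quadratic Programs: Extending Grothendieck's Inequality," *Proc. FOCS* (2004).
6. COHEN-ADDAD, V., GUPTA, A., KUMAR, A., LEE, E. AND LI, J., "Tight FPT Approximations for $k$-Median and $k$-Means," *Proc. ICALP* (2019).
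7. CORNUEJOLS, G., FISHER, M. L. AND NEMHAUSER, G. L., "Location of Bank Accounts to Optimize Float: An Analytic Study of Exact and Approximate Algorithms," *Man. Sci.*, Vol. 23 (1977), pp. 789–810.
8. FEIGE, U., "A Threshold of $\ln n$ for Approximating Set Cover," *JACM*, Vol. 45 (1998), pp. 634–652.
9. FEIGE, U. AND SELTSER, M., "On the Densest $k$-Subgraph Problem," Technical Report, Weizmann Institute (1997).
10. FILMUS, Y., SCHWARTZ, R. AND SMAL, A. V., "Separating Coverage and Submodular: Maximization Subject to a Cardinality Constraint," arXiv:2411.05553 (2024).
11. HAJIAGHAYI, M., MAHDIAN, M. AND MIRROKNI, V., "Metric Facility Location at the Approximation Threshold," arXiv:2611.35229 (2026).
12. MANURANGSI, P., "Tight Running Time Lower Bounds for Strong Inapproximability of Maximum $k$-Coverage, Unique Set Cover and Related Problems (via $t$-Wise Agreement Testing Theorem)," *Proc. SODA* (2020).
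13. NEMHAUSER, G. L. AND WOLSEY, L. A., "Best Algorithms for Approximating the Maximum of a Submodular Set Function," *Math. of Opns. Res.*, Vol. 3 (1978), pp. 177–188.
14. NEMHAUSER, G. L., WOLSEY, L. A. AND FISHER, M. L., "An Analysis of Approximations for Maximizing Submodular Set Functions—I," *Math. Prog.*, Vol. 14 (1978), pp. 265–294.
15. TROPP, J. A., "User-Friendly Tail Bounds for Sums of Random Matrices," *Found. Comput. Math.*, Vol. 12 (2012), pp. 389–434.
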